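# The Price of Bandit Information from Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit linear optimization, a learner repeatedly picks a point of a set $D \subset \mathbb{R}^n$ and sees only the value of an unknown, changing linear loss at that point. Dani, Hayes and Kakade proved that expected regret $\ln|D|\sqrt{nT} + 2n^{3/2}\sqrt{T}$ is achievable over $T$ rounds. Their proof, like its textbook successors, uses a geometric exploration scheme to keep the loss estimates bounded. We give a proof in which the estimates are never bounded. Once the exponential in the weight update is replaced by a square root, the analysis needs only two moments of the estimator, Jensen's inequality and a difference of squares. The resulting bound, $2\sqrt{nT\ln|D|}$, is stronger than the original. We also recover the original statement for the original algorithm, and derive a high probability bound against adaptive adversaries.

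## 1 Introduction

Online linear optimization is a game of $T$ rounds on a decision set $D \subset \mathbb{R}^n$. In round $t$ the learner selects $x_t \in D$ and pays $L_t \cdot x_t \in [0,1]$, where the loss vectors $L_t$ are chosen by an adversary. Her regret $R$ is the amount by which her total payment exceeds that of the best fixed decision. In the bandit case, the payment is all that she observes.

The main theorem of Dani et al. [2007, Theorem 3.3] gave the first $\sqrt{T}$ rate for this case with polynomial dependence on $n$. For finite $D$, their Geometric Hedge algorithm guarantees

$$\mathbb{E}R \le \ln|D|\sqrt{nT} + 2n^{3/2}\sqrt{T}. \tag{1}$$

Discretization then gives $O^*(n^{3/2}\sqrt{T})$ for general $D$, where $O^*$ hides logarithms. This paper asks how little is needed to prove such a guarantee.

| Proof | Geometric input | Bound on the estimates | Expected regret |
|---|---|---|---|
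| Dani et al. [2007] | Barycentric spanner | Needed | $\ln\lvert D\rvert\sqrt{nT}+2n^{3/2}\sqrt{T}$ |
| Bubeck et al. [2012] | John's theorem | Needed | $2\sqrt{3nT\ln\lvert D\rvert}$ |
| Lattimore and Szepesvári [2020, Ch. 27] | Kiefer–Wolfowitz theorem | Needed | $2\sqrt{3nT\ln\lvert D\rvert}$ |
| **Theorem 3.3** | **None** | **Not needed** | $\mathbf{2\sqrt{nT\ln\lvert D\rvert}}$ |

Table 1: Ingredients of the standard proofs, with the present one in bold. The middle two rows allow losses in $[-1,1]$, so their constants are not directly comparable with the others.

The obstacle in the standard proofs is that the unbiased loss estimate can be very negative. The analysis of **Hedge** [Freund and Schapire, 1997, Auer et al., 2002] uses the inequality $e^{-z} \le 1 - z + z^2$, which fails for such values. These proofs therefore take four further steps:

1. They obtain an exploration distribution from a geometric theorem (see Table 1).
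2. They mix it into the learner's distribution.
3. They deduce a uniform bound on the estimates from a matrix inequality.
4. They pay for the mixing, and balance its rate against the learning rate.

We remove all four steps. Our algorithm keeps the estimator of Dani et al., but multiplies each weight by

$$\sqrt{1+v+z^2} - z \qquad\text{instead of}\qquad e^{-z},$$

where $z$ is the scaled loss estimate and $v$ is a known bound on its second moment. The reciprocal of this multiplier is the same expression with the sign of $z$ reversed, divided by $1+v$. A single application of Jensen's inequality thus controls both the total weight from above and the weight of the best decision from below. This is Lemma 3.4, and it replaces both the four steps and the inequality for $e^{-z}$.

The closest earlier work is that of Dai et al. [2023], who already showed that explicit exploration can be avoided in linear bandits. Their magnitude-reduced estimator makes the estimates less negative, so that the range condition of **Hedge** can be verified. The argument uses norm bounds on the decisions and losses, a regularized covariance matrix, and bounds on the resulting bias. None of these appears below. Other routes use self-concordant barriers [Abernethy et al., 2008], or combine the information ratio of Russo and Van Roy [2016] with a minimax theorem, in the manner of Bubeck et al. [2015].

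Our update combines two known ideas, as one sees by writing the multiplier as

$$\sqrt{1+v}\;\exp\!\left(-\operatorname{arsinh}\frac{z}{\sqrt{1+v}}\right).$$

The first factor favors decisions whose losses are poorly estimated. Such bonuses come from Auer et al. [2002] and, with the same quadratic form as here, from Bartlett et al. [2008]. The function $\operatorname{arsinh}$ is a soft truncation of the kind introduced by Catoni [2012], whose estimator was used for linear bandits by Lee et al. [2021]. Non-exponential multipliers appear in the Prod algorithm [Cesa-Bianchi et al., 2007], and implicit exploration [Kocák et al., 2014, Neu, 2015] replaces mixing by bias in the $K$-arm case. What we believe to be new is the particular multiplier, together with its analysis.

Two points of scope should be clear. First, the simplification comes from changing the update. For Geometric Hedge itself we also prove (1) in full, with the original parameters. That proof retains a one-line bound on the estimates, and is a shortened form of the standard argument. Second, our concern is regret and not running time. The new update costs $O(|D|n^2)$ operations per round, and we do not claim that the dynamic programming implementations of Geometric Hedge extend to it.

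Section 2 fixes the model. Section 3 proves the bounds in expectation, using no outside results on regret or exploration. Section 4 treats high probability.

## 2 Preliminaries

The decision set $D \subset \mathbb{R}^n$ is bounded. We assume that it spans $\mathbb{R}^n$, since otherwise we can work in its span, which only lowers $n$. Vectors are columns, and $x^\dagger$ is the transpose of $x$. A loss vector $L$ is *admissible* if $0 \le L\cdot x \le 1$ for all $x \in D$.

Until Section 4 the adversary is oblivious: it fixes admissible vectors $L_1,\dots,L_T$ before play begins. In round $t$ the learner draws $x_t \in D$ and observes $\ell_t = L_t\cdot x_t$. Her regret is

$$R = \sum_{t=1}^T \ell_t - \inf_{x\in D}\sum_{t=1}^T L_t\cdot x .$$

We write $\mathbb{E}_t$ for expectation conditional on $x_1,\dots,x_{t-1}$. When $D$ is finite, $x^*$ denotes a decision attaining the infimum. All random variables below then take finitely many values, so no question of integrability arises.

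## 3 Upper Bounds

As in Dani et al. [2007], it is enough to treat finite sets. The following standard packing argument is used only to pass to infinite $D$.

**Lemma 3.1.** *There is a set $\tilde D \subset D$ of size at most $(2T+1)^n$ such that, for every admissible sequence, the best total loss in $\tilde D$ exceeds the infimum over $D$ by at most $1$.*

*Proof.* Let $\|u\|$ be the supremum of $|L\cdot u|$ over all $L$ with $\sup_{x \in D}|L\cdot x| \le 1$. Since $D$ is bounded and spans $\mathbb{R}^n$, this is a norm, and its unit ball contains $D$.

Suppose some points of $D$ are pairwise more than $1/T$ apart. The balls of radius $1/(2T)$ around them are disjoint and lie in the ball of radius $1+1/(2T)$. Comparing volumes, there are at most $(2T+1)^n$ such points. Let $\tilde D$ be a largest set of this kind. Every $x\in D$ is within $1/T$ of some point of $\tilde D$, and the two losses differ by at most $1/T$ in each round. □

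From here on $D$ is finite.

### 3.1 Without Exploration

The algorithm has one parameter, $\eta>0$, and samples directly from its weights.

---

**Algorithm 3.1** ROOTHEDGE$(D,\eta)$

Set $p_1(x) = 1/|D|$ for all $x \in D$. For $t = 1,\dots,T$:

1. Draw $x_t \sim p_t$ and observe $\ell_t$.
2. Let $C_t = \sum_{x} p_t(x)\,xx^\dagger$. For all $x\in D$, set
$$z_t(x) = \eta\,\ell_t\,x^\dagger C_t^{-1}x_t, \qquad v_t(x) = \eta^2\,x^\dagger C_t^{-1}x .$$
3. For all $x \in D$, set
$$m_t(x) = \sqrt{1+v_t(x)+z_t(x)^2}-z_t(x).$$
4. Set $p_{t+1}(x) = p_t(x)\,m_t(x)/W_t$, where $W_t=\sum_y p_t(y)\,m_t(y)$.

---

The multipliers are positive, so every $p_t$ has full support and every $C_t$ is positive definite. The next lemma collects the facts we need about the estimator. They are due to Dani et al. [2007], and we prove them for an arbitrary sampling distribution.

**Lemma 3.2.** *Let $x_t$ be drawn from a distribution $q_t$ on $D$ for which $C_t=\sum_x q_t(x)\,xx^\dagger$ is invertible, and define $z_t$ and $v_t$ as in step 2. Then, for all $x\in D$,*

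$$\mathbb{E}_t\, z_t(x) = \eta\, L_t\cdot x, \qquad \mathbb{E}_t\, z_t(x)^2 \le v_t(x), \qquad \sum_{y} q_t(y)\,v_t(y) = \eta^2 n .$$

*Proof.* Since $\ell_t = x_t^\dagger L_t$, $\ \ell_t^2\le 1$ and $\mathbb{E}_t[x_tx_t^\dagger]=C_t$, we have

$$\mathbb{E}_t\, z_t(x) = \eta\, x^\dagger C_t^{-1}C_tL_t, \qquad \mathbb{E}_t\, z_t(x)^2 \le \eta^2 x^\dagger C_t^{-1}C_tC_t^{-1}x, \qquad \sum_y q_t(y)\,v_t(y) = \eta^2\operatorname{tr}(C_t^{-1}C_t). \quad\square$$

Our main result is the following.

**Theorem 3.3.** *For every $\eta>0$ and every admissible sequence $L_1,\dots,L_T$, the regret of Algorithm 3.1 satisfies*

$$\mathbb{E}R \le \frac{\ln|D|}{\eta} + \eta nT .$$

With the learning rate $\eta = 1/\sqrt{nT}$ of Dani et al., the bound is $\ln|D|\sqrt{nT}+\sqrt{nT}$. This implies (1) for all $n$, $T$ and $D$.

For $|D|\ge2$, the choice $\eta=\sqrt{\ln|D|/(nT)}$ gives $2\sqrt{nT\ln|D|}$. For an infinite decision set, playing on the set of Lemma 3.1 with $\eta=\sqrt{\ln(2T+1)/T}$ gives

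$$\mathbb{E}R \le 2n\sqrt{T\ln(2T+1)}+1,$$

which implies the $O^*(n^{3/2}\sqrt T)$ bound. These sharper rates are those of Bubeck et al. [2012].

### 3.2 Analysis of Algorithm 3.1

The proof rests on one fact about real random variables.

**Lemma 3.4.** *Suppose $\mathbb{E}Z=\mu\ge0$ and $\mathbb{E}Z^2\le v$, and let $m=\sqrt{1+v+Z^2}-Z$. Then*

$$\mathbb{E}[m]\le 1+v-\mu \qquad\text{and}\qquad \mathbb{E}[1/m]\le 1+\mu .$$

*Proof.* Let $S=\sqrt{1+v+Z^2}$. By Jensen's inequality, $\mathbb{E}S\le\sqrt{1+2v}\le1+v$, which gives the first claim. Since $(S-Z)(S+Z)=1+v$,

$$\mathbb{E}[1/m]=\frac{\mathbb{E}S+\mu}{1+v}\le 1+\frac{\mu}{1+v}\le 1+\mu. \qquad\square$$

*Proof of Theorem 3.3.* By Lemma 3.2 with $q_t=p_t$, we may apply Lemma 3.4 to $Z=z_t(x)$, with $\mu=\eta L_t\cdot x\ge 0$ and $v=v_t(x)$. Averaging its first inequality over $x\sim p_t$, and keeping the second as it is, we get

$$\mathbb{E}_t W_t\le 1+\eta^2n-\eta\,\mathbb{E}_t\ell_t, \qquad \mathbb{E}_t\frac{1}{m_t(x)}\le 1+\eta\,L_t\cdot x. \tag{2}$$

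Since $\ln u\le u-1$, it follows that

$$\mathbb{E}_t\ln\frac{p_t(x^*)}{p_{t+1}(x^*)} \;=\; \mathbb{E}_t\left[\ln W_t+\ln\frac1{m_t(x^*)}\right] \;\le\; \eta^2n-\eta\,(\mathbb{E}_t\ell_t-L_t\cdot x^*).$$

Take expectations and sum over $t$. The logarithms on the left telescope to $\ln\big(p_1(x^*)/p_{T+1}(x^*)\big)\ge-\ln|D|$. Hence $-\ln|D|\le\eta^2nT-\eta\,\mathbb{E}R$. □

### 3.3 With Exploration

The same telescoping sum proves (1) for Geometric Hedge. That algorithm is defined in the coordinates of a barycentric spanner [Awerbuch and Kleinberg, 2004], so that $e_1,\dots,e_n\in D\subset[-1,1]^n$. It differs from Algorithm 3.1 in two ways. It draws $x_t$, and forms $C_t$, using

$$q_t(x)=(1-\gamma)\,p_t(x)+\frac{\gamma}{n}\mathbf 1\{x\in\{e_1,\dots,e_n\}\},$$

and its multiplier is $m_t(x)=e^{-z_t(x)}$.

**Theorem 3.5** (Dani et al. [2007, Theorem 3.3])**.** *With $\gamma=n^{3/2}/\sqrt T$ and $\eta=1/\sqrt{nT}$, Geometric Hedge satisfies (1) on every admissible sequence.*

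*Proof.* If $\gamma\ge1$, then any play has $R\le T\le n^{3/2}\sqrt T$. So assume $\gamma<1$.

We have $C_t\succeq(\gamma/n)I$, and $\|x\|_2\le\sqrt n$ on $D$. Hence $|z_t(x)|\le\eta n^2/\gamma=1$, and so $m_t(x)\le1-z_t(x)+z_t(x)^2$. Put $r_t=\sum_xp_t(x)\,L_t\cdot(x-x^*)$. Using $\ln W_t\le W_t-1$, Lemma 3.2 and $p_t\le q_t/(1-\gamma)$, we obtain

$$\mathbb{E}_t\ln\frac{p_t(x^*)}{p_{t+1}(x^*)}=\mathbb{E}_t\big[\ln W_t+z_t(x^*)\big]\le\frac{\eta^2n}{1-\gamma}-\eta\, r_t .$$

Telescoping as before gives $(1-\gamma)\,\mathbb{E}\sum_tr_t\le\ln|D|/\eta+\eta nT$. Since losses lie in $[0,1]$, we also have $\mathbb{E}_t\ell_t-L_t\cdot x^*\le(1-\gamma)r_t+\gamma$. Therefore

$$\mathbb{E}R\le\frac{\ln|D|}{\eta}+\eta nT+\gamma T=\ln|D|\sqrt{nT}+\sqrt{nT}+n^{3/2}\sqrt T,$$

which implies (1). □

## 4 High Probability Bounds

We return to Algorithm 3.1 and let the adversary be adaptive, so that the admissible vector $L_t$ may depend on $x_1,\dots,x_{t-1}$. The inequalities (2) still hold. Because they bound the multipliers themselves, and not just their logarithms, Markov's inequality turns them into a tail bound. A rate of this kind was obtained by Zimmert and Lattimore [2022], improving on Bartlett et al. [2008]. Here it requires no change to the algorithm.

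**Theorem 4.1.** *Let $0<\delta<1$ and $\Lambda=\ln\big((|D|+2)/\delta\big)$. Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 3.1 satisfies*

$$R\le\frac{4\Lambda}{\eta}+\eta\left(n+\tfrac18\right)T .$$

*In particular, $\eta=2\sqrt{\Lambda/(nT)}$ gives $R\le5\sqrt{nT\Lambda}$.*

*Proof.* Write $\bar\ell_t=\mathbb{E}_t\ell_t$. Hoeffding's lemma [Hoeffding, 1963] states that $\mathbb{E}e^{\eta(Y-\mathbb{E}Y)}\le e^{\eta^2/8}$ for any random variable $Y\in[0,1]$. By this lemma, (2) and $1+u\le e^u$, each of the $|D|+2$ positive quantities

$$e^{\eta\ell_t-\eta\bar\ell_t-\eta^2/8},\qquad W_t\,e^{\eta\bar\ell_t-\eta^2n},\qquad \frac{e^{-\eta L_t\cdot x}}{m_t(x)}\quad(x\in D)$$

has conditional mean at most $1$. The product of each over $t=1,\dots,T$ therefore has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all of these products are at most $e^\Lambda$.

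On that event, multiply the first two products by the product for $x=x^*$. This gives

$$e^{3\Lambda}\;\ge\; e^{\eta R-\eta^2(n+1/8)T}\prod_{t=1}^T\frac{W_t}{m_t(x^*)} .$$

The last product equals $p_1(x^*)/p_{T+1}(x^*)\ge1/|D|\ge e^{-\Lambda}$. Taking logarithms gives the first claim, and $n+\frac18\le\frac98n$ gives the second. □
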